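# One-Third Scaling Without a Peaked Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-third time scaling of softmax models has been explained by a student that chases a peaked target distribution. No teacher prescribes the attention of a language model, so we ask whether the law needs one. It does not. We solve a model in which the teacher weighs all tokens equally and the keys are pure noise. If the teacher's token function has Hermite degree at least three, gradient flow makes attention one-hot, with logits growing as $\tau^{1/3}$. This holds for every smooth readout network once the loss beats the best constant predictor. At degree two attention does not move, and at degree one it becomes uniform. With a linear head, the loss approaches a positive floor as $\tau^{-1/3}$ from every nonzero initial query, while the head converges. Behind this threshold is a general criterion that assumes no alignment with a teacher: the cube of the logit scale changes at a rate set by the cost of mixing two tied tokens. The one-third law is therefore not by itself evidence that attention has found relevant tokens.

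## 1 Introduction

The loss of a large language model (LLM) falls as a power of training time (Kaplan et al., 2020; Hoffmann et al., 2022). One explanation traces this to the softmax. When a softmax must reproduce a peaked target, its logit scale $\beta$ grows as $\tau^{1/3}$ and the loss decays as $\tau^{-1/3}$, where $\tau$ is the accumulated learning rate (Liu et al., 2026; Kühn et al., 2026). Liu, Kangaslahti and Gore (2026), LKG below, extended this explanation to softmaxes inside a network. They found that the logits that keep growing in LLMs belong to attention heads, and proposed attention as the source of the law.

The step from the output to attention leaves a gap. Data prescribe a target for the language modeling (LM) head, but nothing prescribes one for an attention head. The theory supplies it by assuming a teacher with nearly one-hot attention and a student aligned with that teacher. The resulting loss tends to zero, whereas fits to LLMs need a floor. This raises the following question.

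> **Question:** With no peaked attention to copy, can attention still concentrate and follow the $1/3$ law? What decides whether it does?

It can. A weighted average of tokens can be worse than any one of them, because later layers cannot take the average apart. Attention then gains from committing to a token, even one chosen at random. The remaining loss comes from inputs on which two logits nearly tie, and these have probability of order $1/\beta$.

> **Our contributions are**
>
> - A solvable model with a uniform teacher and uninformative keys, in which the $1/3$ growth of attention logits is proved globally for any smooth readout, under squared error or KL divergence.
> - A criterion for a softmax inside a network with a smooth target. An explicit mixing cost gives the sign and rate of concentration, and the coefficient of the loss above its floor.
> - A sharp threshold for concentration in terms of the teacher's spectrum, and a proof that the effect survives when keys and values are the same vectors.

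Section 2 defines the model, Section 3 analyzes it, and Section 4 relates it to measurements on LLMs. Sections 5 and 6 cover earlier work and limitations. Formal statements and proofs are in Appendix A.

## 2 Toy model

The context has $d\ge2$ tokens. Token $j$ has a key $\kappa_j$ and a value $\xi_j\in\mathbb R^m$, with $m\ge5$. All keys and values are independent standard normal vectors. The student has a query $a$ and a readout network $g_\theta$ with outputs in $\mathbb R^n$. It computes

$$
q=\mathrm{Softmax}(a\cdot\kappa_1,\dots,a\cdot\kappa_d),\qquad u=\mathrm{Norm}\Big(\sum_jq_j\xi_j\Big),\qquad g_\theta(u),
$$

where $\mathrm{Norm}(h)=h/\|h\|$ is RMS normalization up to a constant factor. The readout may be a linear head or a deep network. Following LKG, we call the logit standard deviation $\beta=\|a\|$ the **coldness**.

The teacher ignores the keys and gives every token the same weight:

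$$
y=y_0+\frac1d\sum_{j=1}^d\phi(\xi_j),\qquad \langle\phi\rangle=0,\quad\phi\neq0 .
$$

Brackets denote averages over inputs. We use two families of token functions of degree $k\ge1$.

- **(P)** Each coordinate of $\phi$ is a combination of Hermite polynomials of total degree exactly $k$.
- **(S)** $\phi=Y\circ\mathrm{Norm}$, and each coordinate of $Y$ is a spherical harmonic of degree $k$.

The loss $L$ is the average of $\frac12\|g_\theta(u)-y\|^2$ (MSE). For family (S) we also allow the KL divergence from $y$ to $\mathrm{Softmax}(g_\theta(u))$, provided $y_0+\phi$ is always a positive probability vector. In that case the label is the label of a uniformly random token.

We train $a$ and $\theta$ together by gradient flow in the time $\tau$. Let $L_c$ be the loss of the best constant predictor, and let $L_\infty=\lim_\tau L$. We write $\asymp$ for equality up to constant factors and $\sim$ for a ratio tending to one.

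> **Result 1: A uniform teacher can make attention one-hot (informal Theorem 2).** Take a teacher (P), any smooth readout, and any trajectory with $a\neq0$ whose loss falls below $L_c$. Then $\beta\to0$ if $k=1$, $\beta$ is constant if $k=2$, and $\beta\asymp\tau^{1/3}$ if $k\ge3$. The last conclusion also holds for teachers (S) with $k\ge2$.
>
> In the concentrating cases, a linear head on fixed features that correlate with $\phi$ converges from every initialization with $a\ne0$, and for an explicit $\gamma>0$,
> $$\beta\sim(3\gamma\tau)^{1/3},\qquad L-L_\infty\sim\gamma^{2/3}(3\tau)^{-1/3}.\tag{1}$$

No MLP is required. The cubic teacher $\phi(\xi)=(\|\xi\|^2-m-2)\xi$ has $\langle\phi\cdot\mathrm{Norm}(\xi)\rangle=-\langle\|\xi\|\rangle\ne0$. So attention, normalization and a plain affine head already give (1).

## 3 Toy model analysis

Normalization makes the model solvable. Whatever the attention weights are, $u$ is uniform on the sphere. Attention only changes the correlation between the pooled value and token $j$, which is $\nu_j=q_j/\|q\|$. For a teacher (P), this gives the exact formula

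$$
L=L_c+B(\theta)-R_k(\beta)A(\theta),\qquad R_k(\beta)=\Big\langle\sum_j\nu_j^k\Big\rangle .\tag{2}
$$

Here $B\ge0$, and $A$ is the overlap of the readout with $\phi$. Since $\sum_j\nu_j^2=1$, the sum $\sum_j\nu_j^k$ is largest at uniform weights when $k=1$ and at one-hot weights when $k\ge3$. A loss below $L_c$ forces $A>0$, so the readout affects the speed of $\beta$ but not its direction.

The mechanism is more general than this model. Take a softmax whose logits are linear in a Gaussian input $x$ and in its own weights. Let $F(q,x,\theta)$ be the loss that the network incurs when the output of this softmax is set to $q$. For two entries $i,j$, put $F_{ij}(t)=F(te_i+(1-t)e_j,x,\theta)$, and define the **mixing cost**

$$
J_{ij}=\int_0^1\frac{F_{ij}(t)-tF_{ij}(1)-(1-t)F_{ij}(0)}{t(1-t)}\,dt,\qquad \gamma=\frac{\rho(0)}2\,\langle J\rangle_{\rm tie}.\tag{3}
$$

Here $\rho$ is the density of the gap between the two largest logits, measured in units of $\beta$. The average is over inputs on which those two logits tie. The numerator compares averaging two entries with picking one of them at random.

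> **Result 2: Mixing criterion (informal Theorem 1).** If $F$ is smooth in $x$, then at large coldness
> $$\frac{d}{d\tau}\beta^3=3\gamma+O(1/\beta).$$
> If $\gamma$ tends to a positive limit and the other parameters stay bounded, then (1) holds, under mild non-degeneracy and analyticity conditions. If $F$ is convex in $q$, then $\gamma\le0$.

For example, consider the gate model of LKG without input normalization, $F=\|x+\sum_jq_jV_jx-y(x)\|^2/m$. Equation (3) gives

$$
\gamma=-\frac{\rho(0)}{2m}\big\langle\|(V_i-V_j)x\|^2\big\rangle_{\rm tie}
$$

for every smooth teacher $y$. A very cold gate with distinct values therefore runs the law backwards, with $\beta^3$ decreasing linearly in time. This is consistent with LKG, whose law for a teacher of finite coldness $\beta^*$ applies only while $\beta\ll\beta^*$. The law in Result 1 has no such cutoff.

In our model $\rho(0)=\mu_d$, the expected maximum of $d$ standard normals. A Hermite component of degree $l$ contributes to the mixing cost with weight

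$$
\chi_l=\psi(l/2)-\psi(1),\qquad \chi_1=-2\ln2,\quad\chi_2=0,\quad\chi_3=2-2\ln2,\quad\chi_4=1,\tag{4}
$$

where $\psi$ is the digamma function. A spherical harmonic of degree $k$ contributes an average $\bar\chi_k$ of these weights, with $\bar\chi_1<0<\bar\chi_k$ for $k\ge2$. Linear structure thus favors averaging, and all other structure favors selection.

> **Result 3: Spectral threshold (informal Theorem 3).** Let $\phi$ be any function of the normalized token, with harmonic components $Y_k$. Train a polynomial head of degree $D$ with MSE, and set
> $$\gamma_*=\frac{\mu_d}{2d^2}\sum_{k=1}^D\bar\chi_k\langle\|Y_k\|^2\rangle .\tag{5}$$
> If $\gamma_*>0$, an open set of initializations follows (1) with $\gamma=\gamma_*$. If also $Y_1=0$, as for every even $\phi$, all initializations with $a\neq0$ do. If $\gamma_*<0$, no trajectory has $\beta\to\infty$.

The sign of $\gamma_*$ does not depend on the context length, but the benefit of averaging does. If $\gamma_*>0$, $Y_1\ne0$ and $d$ is large, the floor approached by (1) is strictly higher than the loss available with uniform attention. The fitted floor of a one-third law then need not be irreducible, even for the same network.

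Independent keys simplify the analysis but are not the cause of the effect. Theorem 4 proves (1) globally in a high-dimensional model where each token is its own key and value.

## 4 Implications for LLM experiments

We report no new experiments. LKG support their mechanism with four measurements:

1. Attention entropies are low.
2. The gap density at zero is positive.
3. The loss follows a $1/3$ power law above a floor.
4. Attention logits grow as $\tau^{1/3}$ while the logits of the LM head saturate.

By Theorem 2(c), our model has all four properties. It has them under KL divergence, and also under MSE with no output softmax. Yet its keys carry no information about the label.

This does not refute the mechanism of LKG, and both mechanisms may operate in one network. It shows that these measurements cannot separate a head that selects relevant tokens from one that only avoids mixing.

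An intervention can separate them. In our model, replacing the keys by fresh noise leaves the loss unchanged, while flattening the attention raises it. A head that selects relevant tokens should suffer from both changes. The cost (3) can also be estimated from forward passes, by overwriting the attention weights of nearly tied queries.

## 5 Related works

Liu et al. (2026) derived the $1/3$ law for an aligned output softmax. Kühn et al. (2026) treated misalignment and gradient noise through a boundary-layer expansion, and Lee et al. (2026) studied the dependence on the optimizer. LKG extended the law to inner softmaxes and to a class of losses that are minimized at a peaked teacher distribution. In all these works the coefficient of $1/\beta$ is positive because the target is peaked. To our knowledge, the law has not previously been derived without such a target.

The reduction to pairwise ties in Lemma 1 follows Kühn et al. and LKG. Rastegar (2026) used the mass near ties to bound the difference between soft and hard routing risks, with no teacher required. We identify the signed leading coefficient, control its derivatives, and use it to solve the dynamics. The convex case resembles the finding of Dereich et al. (2024) that discontinuous limits of ReLU networks do not improve the fit to continuous targets.

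Other mechanisms also produce peaked attention. Tarzanagh et al. (2023) obtain it from max-margin token selection on separable data. Varre et al. (2026) obtain it as an implicit bias of jointly trained values and input-independent logits. Their logits become one-hot under logistic loss, where the values diverge, but in general do not under MSE. In our model the preference belongs to the population loss itself, and it holds with a convergent readout under both losses.

The fact that $\sum_j\nu_j^k$ is maximized on the coordinate axes for $k\ge3$ is the classical basis of independent component analysis and tensor decomposition (Delfosse and Loubaton, 1995; Anandkumar et al., 2014). Here attention performs this maximization over tokens, separately for each input.

## 6 Discussion

For a smooth target, the exponent $1/3$ comes from the geometry of ties, while the direction of training comes from the curvature of the loss in the attention weights. LKG ask whether concentration is intrinsic to a task or can be avoided by architecture. In our model it is caused by the order of operations. A student that applied $\phi$ before pooling would fit the teacher exactly with uniform attention.

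Our results assume Gaussian inputs, gradient flow, and logits linear in the trained weights. The solvable models have a single head and no residual path around it. For an arbitrary readout, the growth of $\beta$ and the lower bound on the excess loss are unconditional, but the matching upper bound needs an analytic readout with bounded parameters. We do not determine the general behavior at $\gamma=0$. How many heads in LLMs concentrate for this reason remains an empirical question.

## Appendix A Theory

Positive constants $c,C$ may change from line to line.

### A.1 Low-temperature expansion

**Definition 1 (Setup).** Let $x$ be standard normal in $\mathbb R^M$. Let $K$ range over a linear space of $d\times M$ matrices with a Euclidean norm, and let

$$L(K,\theta)=\langle F(\mathrm{Softmax}(Kx),x,\theta)\rangle .$$

Write $K=\beta\omega$ with $\|\omega\|=1$, and $v=(\omega,\theta)$. Let $P$ be the orthogonal projection onto $E=\{s\in\mathbb R^d:\sum_js_j=0\}$. We call $v$ *non-degenerate* if $P\omega$ has rank $d-1$. With $i(s)$ the index of the largest entry of $s$, the *hard loss* is

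$$L_0(v)=\langle F(e_{i(\omega x)},x,\theta)\rangle .$$

**Assumption 1 (No jump in the target).** $F$ and its derivatives of order at most two in $(x,\theta)$ are continuous. These functions, and their Lipschitz constants in $q$, are bounded by $C(1+\|x\|)^C$, locally uniformly in $\theta$.

To define the tie average, let $p_\omega$ be the Gaussian density of $s=P\omega x$ on $E$. Put

$$T_{ij}=\{s\in E:s_i=s_j=\max_ls_l\}.$$

This is a cone of dimension $d-2$, with surface measure $dS$. The measure $p_\omega\,dS/\sqrt2$ on $\bigcup_{i<j}T_{ij}$ has mass $\rho(0)/2$. The average $\langle\cdot\rangle_{\rm tie}$ draws $(i,j,s)$ from its normalization, and then draws $x$ conditionally on $s$. This defines $\gamma(v)$ in (3).

For independent standard normal entries, with density $\varphi$ and distribution function $\Phi$, Gaussian integration by parts gives $\rho(0)=d(d-1)\int\varphi^2\Phi^{d-2}=\mu_d$.

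**Lemma 1.** Let Assumption 1 hold, and let $\mathcal C$ be a compact set of non-degenerate points. For $v\in\mathcal C$ and $\beta\ge1$,

$$
L=L_0+\frac\gamma\beta+O(\beta^{-2}),\qquad\partial_\beta L=-\frac\gamma{\beta^2}+O(\beta^{-3}),\qquad\nabla_vL=\nabla_vL_0+O(\beta^{-1}).
$$

The function $\gamma$ is continuous. The error constants and a bound on $|\gamma|$ depend on $F$ only through the constants in Assumption 1.

*Proof.* Let $\omega^\dagger$ be the pseudo-inverse of $P\omega$, and let $\Pi_\omega$ project onto the kernel of $P\omega$. Both are smooth at non-degenerate points. Define

$$G(q,s)=p_\omega(s)\,\big\langle F(q,\omega^\dagger s+\Pi_\omega x,\theta)\big\rangle_x .$$

Then $L-L_0=I_\beta[G]$, where

$$I_\beta[G]=\int_E\big[G(\mathrm{Softmax}(\beta s),s)-G(e_{i(s)},s)\big]\,ds .$$

Call a kernel *admissible* if it, its $s$-gradient, and their Lipschitz constants in $q$ are all $O(e^{-c\|s\|^2})$. By Assumption 1, the kernels $G$, $\nabla_vG$ and $\tilde G=(d-1)G+s\cdot\nabla_sG$ are admissible, uniformly on $\mathcal C$.

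We first show that every admissible kernel satisfies

$$
I_\beta[G]=\frac{\Gamma[G]}\beta+O(\beta^{-2}),\qquad\Gamma[G]=\sum_{i<j}\int_{T_{ij}}J_{ij}[G](s)\,\frac{dS}{\sqrt2},\tag{6}
$$

where $J_{ij}[G]$ is the integral in (3) with $G$ in place of $F$.

The region where $s_i$ is largest and $s_j$ is second largest consists of the points $s=s'+\Delta Pe_i$ with $s'\in T_{ij}$ and $\Delta\ge0$. Its volume element is $d\Delta\,dS/\sqrt2$. Since $Pe_i$ is transverse to $T_{ij}$, we have $\|s\|\ge c\|s'\|$ throughout. Let $\sigma$ be the logistic function, and put $q^{ij}(z)=\sigma(z)e_i+\sigma(-z)e_j$. We make two replacements in the integrand.

First replace $\mathrm{Softmax}(\beta s)$ by $q^{ij}(\beta\Delta)$. The error is at most

$$Ce^{-c\|s'\|^2}e^{-\beta\Delta}\sum_{l\ne i,j}e^{-\beta(s'_j-s'_l)} .$$

Each $s'_j-s'_l$ is a nonnegative, nonconstant linear function on $T_{ij}$, so this integrates to $O(\beta^{-2})$.

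Next replace the second argument $s$ by $s'$ in both terms. The $s$-gradient is Lipschitz in $q$, so the error is at most $Ce^{-c\|s'\|^2}\Delta e^{-\beta\Delta}$. This also integrates to $O(\beta^{-2})$.

Now set $z=\beta\Delta$ and combine the regions $(i,j)$ and $(j,i)$. With $G_{ij}(t)=G(te_i+(1-t)e_j,s')$, the remaining integral over $z$ is

$$\frac1\beta\int_{\mathbb R}\big[G_{ij}(\sigma(z))-G_{ij}(\mathbf 1_{z>0})\big]\,dz .$$

The function $\sigma(z)-\mathbf 1_{z>0}$ is odd and integrable. We may therefore replace $G_{ij}(\mathbf 1_{z>0})$ by $\sigma(z)G_{ij}(1)+(1-\sigma(z))G_{ij}(0)$. Substituting $t=\sigma(z)$ proves (6).

For our kernel, $\Gamma[G]=\gamma$, which is continuous in $v$ by dominated convergence. Applying (6) to $G$ and to $\nabla_vG$ gives the first and third expansions.

For the second, substitute $s=z/\beta$ in $I_\beta[G]$ and differentiate. This gives $\beta\,\partial_\beta I_\beta[G]=-I_\beta[\tilde G]$. On a cone of dimension $d-2$, scaling gives $\int s\cdot\nabla h\,dS=-(d-2)\int h\,dS$ for rapidly decaying $h$. Hence $\Gamma[\tilde G]=\Gamma[G]$, and (6) applied to $\tilde G$ finishes the proof. ∎

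### A.2 Mixing criterion

We use the Łojasiewicz (1963) inequality. If $h$ is real-analytic near $v_0$, there is $\vartheta\in[1/2,1)$ such that $\|\nabla h\|\ge c|h-h(v_0)|^\vartheta$ near $v_0$.

**Theorem 1 (Mixing criterion).** Under Assumption 1, consider gradient flow on $(K,\theta)$. Let $\mathcal C$ be a compact set of non-degenerate points.

(a) Whenever $v\in\mathcal C$ and $\beta\ge1$, we have $\frac{d}{d\tau}\beta^3=3\gamma(v)+O(1/\beta)$.

(b) Suppose that $v$ eventually stays in $\mathcal C$, that $\beta\to\infty$, and that $L_0$ is real-analytic near $\mathcal C$. Let $\gamma_-$ and $\gamma_+$ be the lower and upper limits of $\gamma(v(\tau))$, and suppose $\gamma_->0$. Then all limit points of $\beta^3/(3\tau)$ and of $\beta(L-L_\infty)$ lie in $[\gamma_-,\gamma_+]$. In particular, (1) holds if $\gamma(v(\tau))$ converges.

(c) Let $\mathcal M$ be a compact set of non-degenerate points on which $L_0=L_*$ and $\gamma>0$. Suppose $L_0>L_*$ at all other points of some neighborhood of $\mathcal M$. Then every trajectory that starts close enough to $\mathcal M$, with $\beta$ large enough, has $\beta\to\infty$ and stays in a compact neighborhood on which $\gamma>0$.

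(d) If $F$ is convex in $q$, then $\gamma\le0$, and every trajectory that stays in $\mathcal C$ has $\beta=O(\tau^{1/4})$.

*Proof.* In polar coordinates the flow is

$$\dot\beta=-\partial_\beta L,\qquad\dot\omega=-\beta^{-2}\nabla_\omega L,\qquad\dot\theta=-\nabla_\theta L .$$

Part (a) follows from Lemma 1. For (d), convexity makes the numerator in (3) nonpositive, so (a) gives $\beta^3\dot\beta\le C$ whenever $\beta\ge1$.

For (b), integrating (a) gives the claim about $\beta^3/(3\tau)$. The loss is nonincreasing, and it is bounded below by Lemma 1. Put $\mathcal E=L-L_\infty$. For $\beta\ge1$,

$$-\dot{\mathcal E}\ge\dot\beta^2+\beta^{-2}\|\nabla_vL\|^2 .\tag{7}$$

The first term gives

$$\mathcal E(\tau)\ge\int_\tau^\infty\dot\beta^2\,d\tau'=\int_{\beta(\tau)}^\infty\dot\beta\,d\beta\ge\frac{\gamma_--o(1)}{\beta(\tau)} .$$

For the upper bound, note that $L_0(v(\tau))\to L_\infty$. Cover the compact set $\mathcal C\cap\{L_0=L_\infty\}$ by finitely many Łojasiewicz neighborhoods. This gives one $\vartheta\in[1/2,1)$ with $\|\nabla L_0\|\ge c|L_0-L_\infty|^\vartheta$ at all late times.

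Fix $N>\gamma_+$, and consider a late time at which $\beta\mathcal E\ge N$. Lemma 1 gives $L_0-L_\infty\ge c\mathcal E$. Hence $\|\nabla L_0\|\ge c\mathcal E^\vartheta$, which dominates the $O(1/\beta)$ error in the gradient because $\vartheta<1$. By (7), $-\dot{\mathcal E}\ge c\beta^{-2}\mathcal E^{2\vartheta}$. Therefore

$$\frac d{d\tau}\ln(\beta\mathcal E)\le C\beta^{-3}-c\beta^{-2}(N/\beta)^{2\vartheta-1}\le-\beta^{-3}$$

once $\beta$ is large. Since $\int\beta^{-3}d\tau=\infty$, the product $\beta\mathcal E$ falls below $N$ and cannot rise above it again. This proves (b).

For (c), choose a compact non-degenerate neighborhood of $\mathcal M$ on which $\gamma>0$, and on whose boundary $L_0\ge L_*+3\varepsilon$ for some $\varepsilon>0$. Start with $L_0<L_*+\varepsilon$, and with $\beta$ so large that $|L-L_0|<\varepsilon$ and $\dot\beta\ge c\beta^{-2}$ throughout the neighborhood. While $v$ is inside, $\beta$ increases and $L<L_*+2\varepsilon$. Thus $v$ never reaches the boundary, and $\beta\to\infty$. ∎

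### A.3 Exact reduction of the toy model

Both losses have the form $\Lambda(g)-y\cdot g$ plus a function of $y$. For MSE, $\Lambda(g)=\|g\|^2/2$. For KL divergence, $\Lambda(g)=\ln\sum_ie^{g_i}$. With $\xi$ standard normal and $u=\mathrm{Norm}(\xi)$, define

$$
A(\theta)=\frac1d\langle\phi(\xi)\cdot g_\theta(u)\rangle,\qquad B(\theta)=\langle\Lambda(g_\theta(u))-y_0\cdot g_\theta(u)\rangle-\min_g\,[\Lambda(g)-y_0\cdot g]\ge0 .
$$

Let $b_l$ be the fraction of $\langle\|\phi\|^2\rangle$ at Hermite degree $l$. Put

$$\lambda(\nu)=\sum_lb_l\nu^l,\qquad R=\sum_lb_lR_l,\qquad\chi=\sum_lb_l\chi_l .$$

**Lemma 2.** For teachers (P) and (S),

$$L=L_c+B(\theta)-R(\beta)A(\theta).$$

In both cases $b_l=0$ for $l<k$, $b_k>0$, and $\sum_ll^2b_l<\infty$. For (S), the $b_l$ depend only on $k$ and $m$, and $\sum_llb_l=k(k+m-2)/(m-2)$.

*Proof.* Given the keys, $\zeta=\sum_j\nu_j\xi_j$ is standard normal, and $u=\mathrm{Norm}(\zeta)$. Thus only the terms $\langle\phi(\xi_j)\cdot g_\theta(u)\rangle$ depend on attention. The pair $(\xi_j,\zeta)$ has correlation $\nu_j$. By Mehler's formula, conditioning on $\zeta$ multiplies the Hermite component of degree $l$ by $\nu_j^l$. This proves the formula for (P).

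For (S), the joint law of $\mathrm{Norm}(\xi_j)$ and $u$ is rotation invariant. By the Funk–Hecke theorem, conditioning on $u$ multiplies all harmonics of degree $k$ by one scalar. Pairing with $Y(u)$ and applying Mehler's formula identifies this scalar as $\lambda(\nu_j)$. This proves the formula and shows that the $b_l$ depend only on $k$ and $m$.

On every centered sphere, $Y$ is orthogonal to polynomials of degree below $k$, and it has positive overlap with its own homogeneous extension. Hence $b_l=0$ for $l<k$, and $b_k>0$. Finally,

$$-(\nabla^2-\xi\cdot\nabla)\phi=k(k+m-2)\,\|\xi\|^{-2}\phi .$$

The right side is square-integrable because $m\ge5$. Integration by parts outside a shrinking ball shows that its Hermite component of degree $l$ is $l$ times that of $\phi$. This gives $\sum_l l^2b_l<\infty$, and $\langle\|\xi\|^{-2}\rangle=1/(m-2)$ gives the mean. ∎

For a teacher (S) of degree $k$, write $\bar R_k$ and $\bar\chi_k$ for $R$ and $\chi$. The weight $\chi_l$ is increasing and concave in $l$, and it vanishes at $l=2$. For $k=1$ the mean degree is below two, so Jensen's inequality gives $\bar\chi_1<0$. For $k\ge2$ all degrees are at least two and their mean exceeds two, so $\bar\chi_k>0$.

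**Lemma 3.** The function $R$ is $C^2$, bounded, and bounded away from zero. It satisfies $|R'|\le C\beta$, $R(\infty)=1$, and $\beta^2R'(\beta)\to\mu_d\chi/2$. Moreover:

- if $b_1=0$ and $b_2<1$, then $R'\asymp\min(\beta,\beta^{-2})$ on $(0,\infty)$;
- $R_2\equiv1$, and $-R_1'\asymp\min(\beta,\beta^{-2})$.

*Proof.* Write $q=\mathrm{Softmax}(\beta s)$, with $s$ standard normal in $\mathbb R^d$. Since $\lambda\in C^2[0,1]$, the function $R=\langle\sum_j\lambda(\nu_j)\rangle$ is $C^2$ with bounded second derivative. It is even in $\beta$, so $|R'|\le C\beta$. The bounds on $R$ hold because $\sum_j\nu_j^l$ lies between $1$ and $d^{1-l/2}$.

Apply Lemma 1 with $K=\beta I_d$ and $F=-\sum_j\lambda(\nu_j)$. On an edge of the simplex put $w=t^2/(t^2+(1-t)^2)$, so that $\frac{dt}{t(1-t)}=\frac{dw}{2w(1-w)}$. Degree $l$ then contributes

$$
\int_0^1\frac{1-w^{l/2}-(1-w)^{l/2}}{2w(1-w)}\,dw=\int_0^1\frac{1-w^{l/2-1}}{1-w}\,dw=\chi_l .
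$$

The integrands are nonnegative for $l\ge2$, so we may sum over $l$. Hence $J=\chi$, which gives both limits.

For monotonicity, let $Z(b)=\sum_je^{bs_j}$ and $U=Z'/Z$. Then $\sum_j\nu_j^l=Z(l\beta)/Z(2\beta)^{l/2}$, and

$$\partial_\beta\ln\sum_j\nu_j^l=l\,[\,U(l\beta)-U(2\beta)\,].$$

The derivative $U'(b)$ is the variance of $s_j$ under $\mathrm{Softmax}(bs)$, which is almost surely positive. So $R_l'$ has the sign of $l-2$ for $\beta>0$, and $R_l''(0)=l(l-2)(d-1)d^{-l/2}$. These facts, with the limit of $\beta^2R'$, give both bullets. ∎

### A.4 Global dynamics with any readout

**Theorem 2 (Uniform teacher).** Let $A$ and $B$ be $C^2$ functions of $\theta\in\mathbb R^p$. Suppose $a(0)\ne0$ and $L(\tau_0)<L_c$ for some $\tau_0$.

(a) For (P) with $k=1$, $\beta\to0$ exponentially. For (P) with $k=2$, $\beta$ is constant.

(b) For (P) with $k\ge3$, or (S) with $k\ge2$, the coldness increases after $\tau_0$. As $\tau\to\infty$,

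$$\beta\asymp\tau^{1/3},\qquad L-L_\infty\ge c\,\tau^{-1/3},\qquad L_\infty>0 .$$

If $A$ and $B$ are analytic and $\theta$ stays bounded, then $L-L_\infty\asymp\tau^{-1/3}$.

(c) For the teachers in (b), let $g=Wf(u)$. Assume that the fixed features $f$ are continuous, linearly independent, and include a constant, and that $A\not\equiv0$. Then the hypothesis on $\tau_0$ holds automatically, $W$ converges to a finite $W_\infty$, and (1) holds with $\gamma=\frac12\mu_d\,\chi\,A(W_\infty)>0$.

*Proof.* The flow exists for all time because $L$ is $C^2$ and nonnegative. By Lemma 2, $a$ stays on its initial ray and

$$\dot\beta=A(\theta)R'(\beta).$$

Since $|R'|\le C\beta$, the query never reaches zero. For $\tau\ge\tau_0$ we have $RA\ge B+L_c-L(\tau_0)$. As $R$ is bounded, $A\ge c>0$. Lemma 3 now gives (a).

In case (b), $R\le1$, so $B\le A$ for $\tau\ge\tau_0$. Let $L_c^{(1)}$ be the loss of the best constant for the one-token teacher $y_0+\phi(\xi)$. The loss of $g_\theta(\mathrm{Norm}(\xi))$ on that teacher is

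$$L_c^{(1)}+B-dA\ge0 .\tag{8}$$

Thus $A\le L_c^{(1)}/(d-1)$. By Lemma 3, $\dot\beta\asymp\min(\beta,\beta^{-2})$, so $\beta\asymp\tau^{1/3}$. Consequently,

$$L-L_\infty\ge\int_\tau^\infty\dot\beta^2\,d\tau'\ge c\tau^{-1/3}.$$

Also $L\ge L_c+B-A$, which is the loss of a predictor that sees only $\xi_1$. It is at least the loss of the conditional mean of $y$ given $\xi_1$, and that is positive. Hence $L_\infty>0$.

For the last claim of (b), apply Theorem 1(b) with $K=\beta I_d$, the norm $\|I_d\|=1$, and $F=L_c+B-A\sum_j\lambda(\nu_j)$. Here $L_0=L_c+B-A$ and $\gamma=\frac12\mu_d\chi A$.

In case (c), $A$ is linear and $B$ is convex in $W$. For KL divergence, the mean of the rows of $W$ is conserved and does not affect the loss, so we set it to zero. Then $B$ has a positive definite Hessian and tends to infinity with $\|W\|$. For KL divergence the latter follows from

$$\Lambda(g)-y_0\cdot g\ge(\min_iy_{0,i})(\max_i g_i-\min_i g_i).$$

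At the best constant predictor, $A=B=0$ and $\nabla B=0$. A small step along $\nabla A$ therefore gives a point $W_1$ and a $\delta>0$ with $L(\beta,W_1)\le L_c-\delta$ for every $\beta$. If $L\ge L_c$ held forever, convexity would give $\frac d{d\tau}\frac12\|W-W_1\|^2\le-\delta$, which is impossible. So $\tau_0$ exists, and (b) applies.

The bound $B\le A\le C$ keeps $W$ bounded. By (8), $B-A$ tends to infinity with $\|W\|$, so it has a unique minimizer $W_\infty$. We have

$$\dot W=-\nabla(B-A)+(R(\beta)-1)\nabla A .$$

The last term tends to zero, and $B-A$ is strongly convex on bounded sets. Hence $W\to W_\infty$. Since $B-A$ is analytic, Theorem 1(b) gives (1). ∎

### A.5 Arbitrary token functions

**Theorem 3 (Spectral threshold).** Let $\phi=\sum_{k\ge1}Y_k\circ\mathrm{Norm}$ be square-integrable. Train $g=Wf(u)$ with MSE, where $f$ is an orthonormal basis of the polynomials of degree at most $D$ on the sphere. Define $\gamma_*$ by (5).

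(a) If $\gamma_*<0$, no trajectory has $\beta\to\infty$.

(b) If $\gamma_*>0$, a nonempty open set of initializations obeys (1) with $\gamma=\gamma_*$. If also $Y_1=0$, every initialization with $a\ne0$ does.

(c) If $\gamma_*>0$ and $Y_1\ne0$, then for all large $d$ the floor in (b) exceeds $\min_WL$ at $\beta=0$.

*Proof.* Decompose $g$ into harmonics $g_k$. In this proof, norms and inner products are in $L^2$ of the sphere. The argument of Lemma 2, applied in each degree, gives

$$
L=L_c+\tfrac12\|g_0-y_0\|^2+\sum_{k=1}^D\Big[\tfrac12\|g_k\|^2-\frac{\bar R_k(\beta)}d(g_k,Y_k)\Big].
$$

The flow is $\dot g_0=y_0-g_0$, together with

$$\dot g_k=\bar R_k(\beta)Y_k/d-g_k,\qquad\dot\beta=\frac1d\sum_{k=1}^D\bar R_k'(\beta)(g_k,Y_k).$$

In particular $g$ is bounded. If $\beta\to\infty$, then $g_k\to Y_k/d$, and Lemma 3 gives $\beta^2\dot\beta\to\gamma_*$. This proves (a). When $\gamma_*>0$, Theorem 1(b) shows that every trajectory with $\beta\to\infty$ obeys (1).

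The hard loss is a strictly convex quadratic in $W$, and $\gamma=\gamma_*$ at its minimizer. Theorem 1(c) therefore provides the open set in (b).

Now let $Y_1=0$. Each $\bar R_k$ is bounded away from zero, so eventually $(g_k,Y_k)\ge c\|Y_k\|^2$ for $1\le k\le D$. Then $\dot\beta\ge c\min(\beta,\beta^{-2})$ by Lemma 3, and $\beta\to\infty$.

For (c), the floor is $L_c-\frac1{2d^2}\sum_{k\le D}\|Y_k\|^2$. At $\beta=0$ we have $\bar R_1(0)\ge b_1\sqrt d$, where $b_1>0$ is the weight from Lemma 2 for $k=1$. Hence $\min_WL\le L_c-b_1^2\|Y_1\|^2/(2d)$, which is below the floor for large $d$. ∎

### A.6 Shared keys and values

Let the tokens $x_j\in\mathbb R^m$ be independent standard normal vectors. The student has parameters $a\in\mathbb R^m$ and $w\in\mathbb R$. It outputs $w\,u^{\otimes k}$, where

$$q=\mathrm{Softmax}(a\cdot x_1,\dots,a\cdot x_d),\qquad u=\mathrm{Norm}\Big(\sum_jq_jx_j\Big).$$

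The teacher is the moment tensor $\frac1d\sum_j(x_j/\sqrt m)^{\otimes k}$, and the loss is MSE.

**Theorem 4 (Shared tokens).** Fix $d\ge2$ and $k\ge3$. For all sufficiently large $m$, every gradient flow trajectory with $a(0)\ne0$ obeys (1). Its constant satisfies $\gamma\to\mu_d\chi_k/(2d^2)$ as $m\to\infty$.

*Proof.* By rotation invariance,

$$L=\text{const}+\frac{w^2}2-\frac wd\,Q_m(\beta),\qquad Q_m(\beta)=\sum_j\big\langle(x_j\cdot u/\sqrt m)^k\big\rangle .$$

Take $a=\beta e_1$. Then $Q_m$ is even in $\beta$, by reflection.

Write $x_j=(s_j,\xi_j)$ with $\xi_j\in\mathbb R^{m-1}$, and condition on $s$. Put

$$\bar s=\sum_j\nu_js_j,\qquad\zeta=\sum_j\nu_j\xi_j,\qquad X=\|\zeta\|^2/m,\qquad\varepsilon=1/m .$$

The variable $\eta_j=(\xi_j-\nu_j\zeta)\cdot\zeta/\|\zeta\|$ is $N(0,1-\nu_j^2)$ and independent of $\zeta$. In these variables,

$$\frac{x_j\cdot u}{\sqrt m}=\frac{\varepsilon s_j\bar s+\nu_jX+\sqrt{\varepsilon X}\,\eta_j}{\sqrt{X+\varepsilon\bar s^2}} .$$

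Raise this to the power $k$, average over $\eta_j$, and sum over $j$. The result is a polynomial in $(\nu,s,\varepsilon,X)$ divided by $(X+\varepsilon\bar s^2)^{k/2}$. At $\varepsilon=0$ it equals $X^{k/2}\sum_j\nu_j^k$. For $0\le\varepsilon\le1$, its derivatives of order at most four in $(\nu,s,\varepsilon)$ are bounded by $C(1+\|s\|)^C(X+1/X)^C$, with $C$ depending only on $d$ and $k$.

The variable $mX$ is chi-squared with $m-1$ degrees of freedom. So $\langle X^p\rangle=1+O(1/m)$ for each fixed real $p$. Averaging over $X$, we obtain

$$Q_m(\beta)=R_k(\beta)+\frac1m\big\langle H_m(\mathrm{Softmax}(\beta s),s)\big\rangle ,$$

where $H_m$ and its derivatives of order at most three in $(q,s)$ are bounded by $C(1+\|s\|)^C$, uniformly for large $m$.

For $\beta\le1$, evenness and the bound on second derivatives give $|Q_m'-R_k'|\le C\beta/m$. For $\beta\ge1$, Lemma 1 applied to $H_m$ gives $|Q_m'-R_k'|\le C/(m\beta^2)$. By Lemma 3, for large $m$,

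$$Q_m(0)>0,\qquad Q_m'\asymp\min(\beta,\beta^{-2}).$$

The flow is $\dot w=Q_m/d-w$ and $\dot\beta=wQ_m'/d$. Thus $\beta$ never reaches zero, and $w$ eventually stays between two positive constants. Hence $\beta\to\infty$ and $w\to Q_m(\infty)/d$.

The hard loss is quadratic in $w$, so Theorem 1(b) applies with $K=\beta I_d$ and input $s$. It gives (1) with

$$\gamma=\frac{Q_m(\infty)}{d^2}\lim_{\beta\to\infty}\beta^2Q_m'(\beta)=\frac{\mu_d\chi_k}{2d^2}+O(1/m).\qquad∎$$
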